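\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\val}{\texttt{val}}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\Var}{\mathcal V}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\lnk}{\mathsf{lnk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\begin{frontmatter}

\title{The $O(n^2mW)$ Bound for Mean Payoff Games Is Optimal\\ for Monotone Lifting, up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider games with $n$ vertices, $m$ arcs and integer weights in an interval of length $W$. Value-Iteration solves an Energy Game in $O(nmW)$ time, and a sweep through reweighted Energy Games finds the values of a Mean Payoff Game in $O(n^2mW)$ time. Comin and Rizzi asked whether the extra factor $n$ can be removed. We show that monotone lifting cannot remove it.

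A \emph{lifting scheme} keeps $S$ real registers and raises them by arbitrary monotone rules. The order of the lifts may be chosen, at no charge, with full knowledge of the input. Let $L=\log(2SnW)$ and $2L^C\le n\le m\le n^2$, where $C$ is an absolute constant, and let each rule read at most $m/L^C$ registers. Firstly, we prove that the Value Problem requires $n^2mW/L^C$ register reads, already for weights in $\{0,1\}$. Secondly, we prove that a single threshold, lying in the middle half of the weight range and having denominator $b\le n/(2L^C)$, requires $nmWb/L^C$ reads. For polynomial $S$, both bounds match the known algorithms up to factors polylogarithmic in $nW$. They are unconditional, but they do not apply to non-monotone methods such as strategy improvement. Finally, for fixed $k\ge2$ and $\varepsilon>0$, we obtain Boolean functions of $O(n)$ variables that have monotone circuits of size $O(n^{2k+2})$, while monotone circuits of depth $n^{k-\varepsilon}$ need size $2^{n^{\Omega(1)}}$.
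\end{abstract}

\end{frontmatter}

\section{Introduction}

A \emph{Mean Payoff Game} (MPG) is played forever by two opponents on a finite directed graph with integer weights on its arcs. Each vertex belongs to one of them, and its owner decides which arc a token takes next. Player~0 wants the long-run average weight to be high, and Player~1 wants it to be low. Every vertex has a \emph{value}, which both players can guarantee by positional strategies~\cite{EM79}. The \emph{Value Problem} asks for these values. Throughout, $n$ and $m$ bound the numbers of vertices and arcs, and the weights lie in an integer interval $[W^-,W^+]$ of length $W=W^+-W^-\ge1$.

Zwick and Paterson~\cite{ZP96} solved the Value Problem in $O(n^3mW)$ time. Brim et al.~\cite{BCDGR11} showed that comparing the values with an integer amounts to an \emph{Energy Game} (EG), which they solved in $O(nmW)$ time by repeatedly lifting a progress measure. A value is a fraction whose denominator may be as large as $n$, and clearing that denominator multiplies the weights by the same amount. With a binary search, this gave $O(n^2mW\log(nW))$ time for the Value Problem. Comin and Rizzi~\cite{CR17} removed the logarithm by visiting the candidate fractions in increasing order and carrying the energy levels from one to the next. In~\cite{CR16} they showed how to jump over many of the candidates, with the same worst-case bound $O(n^2mW)$. They concluded by asking whether the least progress measure at a fractional threshold can be found in $O(nmW)$ time, with the aim of making the Value Problem as easy as an EG.

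MPGs have since been solved in quasi-polynomial time~\cite{OpenAI26}, and then in strongly polynomial time; see~\cite{Comin26}. The best bound derived in~\cite{Comin26} is $O(m+n^{58.70})$ operations, so $O(n^2mW)$ is still far smaller when the weights are moderate. It is therefore natural to ask how much lifting can achieve in this range. One might use a better order of lifts, a smaller domain of energy levels, auxiliary quantities that summarize parts of the arena, or exact solutions of sub-games.

\paragraph*{Contribution}
We introduce a model that allows all of these, and we determine the complexity of MPGs in it. A \emph{lifting scheme} has $S$ registers, which hold real numbers and can only increase. Its rules are arbitrary monotone functions of the registers, and their number is not restricted. Its \emph{work} is the number of register reads needed to reach the answer, under the best order of lifts for each input. The input consists of the weights and of the set of arcs available to Player~0. Below, $L=\log(2SnW)$, $C$ is an absolute constant, $2L^C\le n\le m\le n^2$, and a rule reads at most $m/L^C$ registers.

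\begin{itemize}\item\emph{A Tight Lower Bound for the Value Problem.}\end{itemize}
Every such scheme for the Value Problem needs work $n^2mW/L^C$ (Theorem~\ref{thm:value}). If $S$ is polynomial in $nW$, this matches the sweep of Comin and Rizzi up to polylogarithmic factors, simultaneously in $n$, $m$ and $W$. With weights in $\{0,1\}$, the complexity is thus $\widetilde\Theta(n^3)$ for sparse arenas and $\widetilde\Theta(n^4)$ for dense ones. Allowing $2^{n^{o(1)}}$ registers saves at most a factor $n^{o(1)}$.

\begin{itemize}\item\emph{The Cost of a Threshold Is Proportional to Its Denominator.}\end{itemize}
Let $q$ lie in the middle half of the weight range and have denominator $b\le n/(2L^C)$. Certifying that a value is below $q$ needs work $nmWb/L^C$ (Theorem~\ref{thm:threshold}). For $b=1$, this shows that the $O(nmW)$ bound for EGs is essentially optimal among lifting schemes. For large $b$, it answers the question of~\cite{CR16} negatively for lifting schemes: one fractional threshold is almost as expensive as the whole sweep. Table~\ref{tab} lists the bounds.

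\begin{table}[htb]
\caption{Work of lifting schemes, under the hypotheses of Theorems~\ref{thm:threshold} and~\ref{thm:value}.}\label{tab}
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l c c|}\hline
Problem & Upper bound & Lower bound (this work)\\\hline
Integer threshold (EG) & $O(nmW)$ \cite{BCDGR11} & $nmW/L^C$\\
Threshold of denominator $b$ & $O(nmWb)$ \cite{BCDGR11} & $nmWb/L^C$\\
Value Problem & $O(n^2mW)$ \cite{CR17} & $n^2mW/L^C$\\\hline
\end{tabular}
\end{table}

\begin{itemize}\item\emph{Consequences for Reductions and for Monotone Circuits.}\end{itemize}
The threshold bound also holds for monotone real circuits, and it shows that no local monotone reduction to EGs is substantially better than clearing the denominator (Corollary~\ref{cor:red}). The same construction gives Boolean functions with monotone circuits of polynomial size whose depth cannot be brought below a fixed power of that size without an exponential blow-up (Corollary~\ref{cor:trade}). G\"o\"os et al.~\cite{GMRS24} prove an exponential blow-up from quasi-polynomial size, and they leave a trade-off at such a depth open. De Rezende et al.~\cite{dRFJNP24} obtain a polynomial blow-up from polynomial size.

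\medskip
These are statements about a restricted model. They do not cover strategy improvement, potential reductions that inspect the whole arena~\cite{GKK88,CCO21}, or the recent polynomial algorithms. We do not settle the question of~\cite{CR16} for general algorithms. The constant $C$ is large, and we have not tried to optimize it.

The closest earlier lower bounds for MPGs concern separating automata and universal graphs~\cite{FGO18,CFGO22}. They show that about $W^{1-1/n}$ energy levels are needed, and $\Omega(n^{k-2})$ levels for suitable sets of $k$ weights. They bound the size of one kind of domain, rather than the work of an arbitrary monotone computation.

Even a bound on the number of iterations would not give our result, because iterations can be cheap. A worklist skips most vertices, and a scheme might summarize a large part of the arena once and for all. To exclude this, we prove that about $nWb$ rounds are necessary \emph{even when each register may be updated by any monotone function of almost $m$ others}. Cutting a run into blocks, as in time-space trade-offs~\cite{BC82}, then multiplies the two quantities.

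The proof compares winning and losing instances in the manner of Karchmer and Wigderson~\cite{KW90}. It follows the outline of the lifting theorem of Garg et al.~\cite{GGKS20}, from which we take the removal of exceptional rows and columns. Density restoration comes from~\cite{GPW20}, and our Lemma~\ref{lem:conc} plays the role of the full-range lemmas of~\cite{GGKS20,LMMPZ22}. The underlying search problem is a variant of End-of-Metered-Line~\cite{HY17}. Two further ingredients are needed here. Energy levels are split additively between the two instances, so that their range can far exceed the size of the gadget that hides them. Also, a dead end of the line can be recognized only by knowing two long pointers at once, and this is what defeats rules of large fan-in. The lower-bound proof is self-contained.

\paragraph*{Organization}
Section~\ref{sec:prelim} defines games and lifting schemes. Section~\ref{sec:results} recalls the upper bounds, states the lower bounds, and reduces the latter to one theorem. Section~\ref{sec:hard} constructs the hard instances, and Section~\ref{sec:proof} proves that theorem. Section~\ref{sec:circuits} treats reductions and circuits, and Section~\ref{sec:concl} concludes.

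\section{Notation and Preliminaries}\label{sec:prelim}

For integers $a\le b$ we write $[a,b]$ for the integer interval, and $[k]=[1,k]$. Logarithms are in base $2$. We put $\Rbar=\mathbb R\cup\{\pm\infty\}$ and $\top=+\infty$. \emph{Monotone} means non-decreasing in each argument. The \emph{density} of a subset of a finite set is its probability under the uniform distribution.

\subsection{Mean Payoff Games and Energy Games}

A \emph{frame} is a directed graph $(V,E)$ with a partition $V=V_0\cup V_1$ and a starting vertex $v_s$. Let $\Omega\subset\mathbb Z$ be finite. An \emph{$\Omega$-instance} of the frame is a map $w:E\to\Omega\cup\{-\infty\}$. An arc of weight $-\infty$ is \emph{absent}. Only arcs leaving $V_0$ may be absent, and every vertex must keep an outgoing arc. The arcs that are present form an arena in which Player~$i$ moves at $V_i$. The payoff of a play is the limit inferior of its average weights, and $\val^w(v)$ denotes the value of $v$. It is the mean weight of a simple cycle~\cite{EM79}, so its denominator is at most $n$. Unless stated otherwise, $\Omega=[W^-,W^+]$.

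Let $q=a/b$ be a fraction in lowest terms with $W^-\le q\le W^+$. Let $\mathcal C_q=\{0,1/b,2/b,\dots,nW\}\cup\{\top\}$, and let $\lceil x\rceil_q$ be the least element of $\mathcal C_q$ that is at least $x$. For $f:V\to\mathcal C_q$, the \emph{energy-lifting operator} is
\[
\delta_q(f,v)=\begin{cases}\min_{(v,v')\in E}\lceil f(v')+q-w(v,v')\rceil_q & \text{if } v\in V_0,\\ \max_{(v,v')\in E}\lceil f(v')+q-w(v,v')\rceil_q & \text{if } v\in V_1.\end{cases}
\]

\begin{Prop}[\cite{BCDGR11}]\label{prop:brim}
There is a least $f^*_q:V\to\mathcal C_q$ such that $f^*_q(v)\ge\delta_q(f^*_q,v)$ for all $v$. It is the minimum initial credit in the EG with weights $w-q$. Moreover, $f^*_q(v)=\top$ if and only if $\val^w(v)<q$.
\end{Prop}

Up to the scaling factor $b$, this is the least Small Energy-Progress Measure (SEPM) of the reweighted EG.

\subsection{Lifting Schemes}

\begin{Def}
A \emph{lifting scheme} for a frame consists of finitely many registers, with contents in $\Rbar$, and finitely many rules. Each arc $e$ has an \emph{input register}, which holds $-w(e)$ and never changes. The initial contents of the other registers do not depend on $w$. A \emph{rule} of \emph{fan-in} $k\ge1$ is an assignment
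\[ r\leftarrow\max\{r,\varphi(r_1,\dots,r_k)\}, \]
where $r$ is not an input register and $\varphi:\Rbar^k\to\Rbar$ is monotone. A \emph{run} is any finite sequence of applications of rules, called \emph{lifts}. Its \emph{cost} is the sum of their fan-ins. The fan-in of the scheme is the largest fan-in of its rules.
\end{Def}

\begin{Def}
A scheme \emph{certifies the threshold $q$ with work $T$} if it has a register $o$ with the following two properties. If $\val^w(v_s)\ge q$, no run raises $o$ to $\top$. If $\val^w(v_s)<q$, some run of cost at most $T$ does.

A scheme \emph{solves the Value Problem with work $T$} if it has registers $o_v$, for $v\in V$, such that on each instance every run keeps $o_v\le-\val^w(v)$, and some run of cost at most $T$ reaches equality for all $v$.
\end{Def}

The scheme may depend on the frame and on $q$, and nothing is charged for finding a good run. A lower bound therefore applies to every worklist discipline. By Proposition~\ref{prop:brim}, a scheme that lifts its registers up to $f^*_q$ certifies $q$.

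A \emph{round} evaluates all rules on the current contents, and then raises each register to the largest value proposed for it. By monotonicity, the contents after $d$ rounds are dominated by those after the run that applies all rules in turn, $d$ times over. We say that a scheme certifying $q$ \emph{takes at most $d$ rounds} if $o=\top$ after $d$ rounds on every instance with $\val^w(v_s)<q$.

\begin{Lem}\label{lem:blocks}
Suppose that a scheme of fan-in at most $\sigma/2$ certifies $q$ with work $T$. Then some scheme on the same registers, of fan-in at most $\sigma$, certifies $q$ and takes at most $2T/\sigma+1$ rounds.
\end{Lem}
\begin{proof}
Let $\beta$ be a sequence of lifts of cost at most $\sigma$, and let $r$ be a register written by $\beta$. The largest value that $\beta$ proposes for $r$ is a monotone function of the previous contents of the registers read by $\beta$, and there are at most $\sigma$ of these. Take all such functions as the new rules.

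The effect of a new rule is dominated by that of the corresponding $\beta$, so $o$ never reaches $\top$ wrongly. Conversely, one round of the new scheme dominates every $\beta$. Finally, a run of cost at most $T$ splits greedily into blocks of cost at most $\sigma$, all but the last of cost more than $\sigma/2$.
\end{proof}

\section{Values and Thresholds by Lifting}\label{sec:results}

\subsection{Upper Bounds}

We first check that the known algorithms belong to the model.

\begin{Prop}[after \cite{BCDGR11,CR17}]\label{prop:upper}
On every frame, a threshold of denominator $b$ is certified with $O(m)$ registers and work $O(nmWb)$. The Value Problem is solved with $O(n^2mW)$ registers and work $O(n^2mW)$. Both schemes have fan-in $2$.
\end{Prop}
\begin{proof}
Keep a register $f_q(v)$, initially $0$, for every vertex. With two auxiliary registers per arc, the lift $f_q(v)\leftarrow\max\{f_q(v),\delta_q(f_q,v)\}$ splits into a number of binary rules proportional to the out-degree of $v$. Every run keeps $f_q\le f^*_q$. If we lift only vertices whose level increases, we reach $f^*_q$ after at most $nWb+1$ lifts per vertex.

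For the Value Problem, let $q_0<q_1<\cdots$ be the $O(n^2W)$ fractions between $W^-$ and $W^+$ with denominator at most $n$. Use one copy of the above scheme for each of them. Add rules that raise $f_{q_j}(v)$ to $\lceil f_{q_{j-1}}(v)\rceil_{q_j}$. These preserve $f_{q_j}\le f^*_{q_j}$, because minimum credits grow with the threshold. Start $o_v$ at $-W^+$, and add rules that raise it to $-q_{j-1}$ when $f_{q_j}(v)=\top$. Now process the thresholds in increasing order. Each useful $\delta$-lift gains at least $1/n$, so a vertex receives $O(n^2W)$ of them in total. The added rules cost $O(n)$ per threshold.
\end{proof}

\begin{Rem}
The finite-horizon iteration of~\cite{ZP96} and Value-Iteration over a linear universal graph~\cite{FGO18} are also lifting schemes. Skipping thresholds is just a choice of run. One may also add, for \emph{every} set $Q\subseteq V$, rules that raise the levels in $Q$ to the least solution of their constraints, with the levels outside $Q$ held fixed. These rules are monotone and need no new registers. Their fan-in is proportional to the number of arcs with tail in $Q$.
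\end{Rem}

\subsection{Lower Bounds}

In the next two theorems $C$ is an absolute constant, $S\ge1$ and $n\le m\le n^2$ are integers, and $L=\log(2SnW)$.

\begin{Thm}\label{thm:threshold}
Let $q=a/b$ be in lowest terms, with $W^-+W/4\le q\le W^+-W/4$, and let $n\ge2bL^C$. There is a frame with at most $n$ vertices and $m$ arcs with the following property. Every lifting scheme that certifies $q$, with at most $S$ registers and fan-in at most $m/L^C$, needs work at least $nmWb/L^C$. It also takes at least $nWb/L^C$ rounds.
\end{Thm}

\begin{Thm}\label{thm:value}
Let $n\ge2L^C$. There is a frame with at most $n$ vertices and $m$ arcs with the following property. Every lifting scheme that solves the Value Problem, with at most $S$ registers and fan-in at most $m/L^C$, needs work at least $n^2mW/L^C$.
\end{Thm}

\begin{Rem}
Neither restriction on the scheme can be dropped. A single rule of fan-in $m$ decides the game. With exponentially many registers, fan-in $2$ and work $O(m)$ suffice: for each losing instance $w'$, a chain of registers checks that $w\le w'$ arc by arc.
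\end{Rem}

Both theorems follow from a statement about the threshold $0$ and a general set of weights.

\begin{Def}
Let $\ell,D\ge1$ be integers. A finite set $\Omega\subset\mathbb Z$ is \emph{$(\ell,D)$-complete} if it has a member of absolute value at most $D$, and every integer in $[-10D,10D]$ is a sum of at least one and at most $\ell$ members of $\Omega$, repetitions allowed.
\end{Def}

\begin{Thm}\label{thm:core}
There is an absolute constant $c$ such that the following holds. Let $\Omega$ be $(\ell,D)$-complete, let $n\le m\le n^2$, let $\lambda\ge\max\{3,\log(3SDm)\}$ be an integer, and let $n\ge\ell\lambda^c$. There is a frame with at most $n$ vertices and $m$ arcs such that every scheme with at most $S$ registers that certifies the threshold $0$ on its $\Omega$-instances satisfies:
\begin{enumerate}
\item if its fan-in is at most $m/\lambda^c$, it takes at least $(D-1)/2$ rounds;
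\item if its fan-in is at most $m/(2\lambda^c)$, it needs work at least $(D-3)m/(4\lambda^c)$.
\end{enumerate}
\end{Thm}

Item~2 follows from Item~1 by Lemma~\ref{lem:blocks} with $\sigma=m/\lambda^c$. Item~1 is proved in Sections~\ref{sec:hard} and~\ref{sec:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $\lambda=\lceil\log(3Sn^4W)\rceil\le5L$, $\ell=\lfloor n/\lambda^c\rfloor$ and $D=\lfloor b\ell W/80\rfloor$. For $C$ large enough we have $\ell\ge\max\{2b,800\}$, and hence $10b\le D\le n^2W$. In particular $\lambda\ge\log(3SDm)$.

We claim that $\Omega=\{bx-a\mid x\in[W^-,W^+]\}$ is $(\ell,D)$-complete. Its member $b\lfloor q\rfloor-a$ has absolute value less than $b$. Let $|N|\le10D$. Since $a$ and $b$ are coprime, there is $\kappa\in[\ell-b+1,\ell]$ such that $b$ divides $N+a\kappa$. As $\kappa\ge\ell/2$, we have $|N|/b\le\ell W/8\le\kappa W/4$. Thus the integer $(N+a\kappa)/b=q\kappa+N/b$ lies between $\kappa W^-$ and $\kappa W^+$. Write it as $x_1+\dots+x_\kappa$ with $x_i\in[W^-,W^+]$. Then $N=\sum_i(bx_i-a)$, which proves the claim.

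The increasing map $x\mapsto bx-a$ turns a scheme for the threshold $q$ into a scheme for the threshold $0$ on $\Omega$-instances. Since $D=\Theta(nWb/\lambda^c)$, Theorem~\ref{thm:core} gives both bounds when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
A scheme for the Value Problem certifies any threshold $q$ with one more register and one more lift: raise $o$ to $\top$ when $o_{v_s}>-q$. Let $C_1$ be a constant for Theorem~\ref{thm:threshold}, and put $L_1=\log(2(S+1)nW)\le L+1$. For $C$ large enough, there is an odd $b=2j+1\ge3$ between $n/(4L_1^{C_1})$ and $n/(2L_1^{C_1})$. The fraction $q=W^-+\lfloor W/2\rfloor+j/b$ has denominator $b$ and lies in the middle half of the weight range, also when $W=1$. So the work is at least $n^2mW/(4L_1^{2C_1})-1$, which is at least $n^2mW/L^C$ for large $C$.
\end{proof}

\section{A Family of Hard Instances}\label{sec:hard}

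Fix the data of Theorem~\ref{thm:core}, and set
\begin{gather*}
t=14\lambda^2,\qquad \theta=28t^2\lambda,\qquad R=2^{12}t^2\theta,\qquad B=8R(t+1),\\
P=\lfloor\sqrt m/(2B^4)\rfloor,\qquad s=\lfloor(P/B)^2\rfloor.
\end{gather*}
Since $B=O(\lambda^{11})$, we can choose $c$ so that $\lambda^c\ge32B^{10}$ for all $\lambda\ge3$. The hypothesis $m\ge n\ge\ell\lambda^c$ then gives
\begin{equation}\label{eq:par}
2B\le P\le m,\qquad B^5\ell\le n/2,\qquad m/\lambda^c\le s\le m.
\end{equation}

\subsection{Variables and Constraints}

The elements of $[t]$ are called \emph{sites}. We use the following set $\Var$ of at most $4t^2$ variables, where $v,k,u\in[t]$.

\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l c c c c|}\hline
Variable $\alpha$ & Rows $B_\alpha$ & Masks $M_\alpha$ & Entries $\Sigma_\alpha$ & Legal values\\\hline
$\lev_v$ & $B$ & $[D]$ & $[2D]$ & $[D]$\\
$\inn_v$ & $P$ & $\{0\}$ & $[t]$ & $[t]$\\
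$\out_{v,k}$ & $P$ & $\{0\}$ & $[0,t]$ & $[0,t]$\\
$\lnk_{v,u}$ & $B$ & $\{0\}$ & $\{0,1\}$ & $\{0,1\}$\\\hline
\end{tabular}
\end{center}

The variables $\inn_v$ and $\out_{v,k}$ are \emph{wide}. We consider three families of constraints:
\begin{itemize}
\item[(C1)] if $\inn_v=k$, then $\out_{v,k}\ne0$;
\item[(C2)] if $\out_{v,k}=u\ne0$, then $\lnk_{v,u}=1$;
\item[(C3)] if $\lnk_{v,u}=1$, then $\lev_u=\lev_v+1$.
\end{itemize}
Together they say that every site has a successor one level higher, which is impossible.

The values of the variables are split between two objects. Let $X_\alpha=[B_\alpha]\times M_\alpha$ and $X=\prod_\alpha X_\alpha$. An element $x\in X$ chooses a \emph{row} and a \emph{mask} $x_\alpha=(i_\alpha,f_\alpha)$ for every variable. Let $Y$ be the set of all families $y$ of \emph{tables} $y_\alpha:[B_\alpha]\to\Sigma_\alpha$. A pair $(x,y)$ defines the assignment
\[ G_\alpha(x,y)=y_\alpha(i_\alpha)-f_\alpha\qquad(\alpha\in\Var). \]
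A legal value plus a mask always belongs to $\Sigma_\alpha$. For $J\subseteq\Var$, a subscript $J$ denotes restriction to $J$; in particular $X_J=\prod_{\alpha\in J}X_\alpha$ and $\Sigma_J=\prod_{\alpha\in J}\Sigma_\alpha$. From the table,
\begin{equation}\label{eq:ratio}
|M_\alpha|\le|\Sigma_\alpha|,\qquad \frac{4R|\Sigma_\alpha|}{|X_\alpha|}\le\frac{B}{2B_\alpha}\le\frac12.
\end{equation}

\subsection{Description of the Frame}

For all $v,k,u\in[t]$, $i,j,\iota\in[B]$ and $p,p'\in[P]$, the frame contains the following vertices and \emph{routing arcs}:
\begin{multline*}
\mathsf s(v,i)\to\mathsf a(v,i,p)\to\mathsf a'(v,i,p,k)\to\mathsf c(v,i,k,p')\\
\to\mathsf c'(v,i,k,p',u)\to\mathsf d(v,i,u,\iota)\to\tau_1(v,i,u,\iota,j).
\end{multline*}
The vertices $\mathsf s(v,i)$ are \emph{stations}. Each tuple $(v,i,u,\iota,j)$ has a \emph{track}. This is a path $\tau_1\to\dots\to\tau_\ell$, together with an \emph{exit arc} from each of its vertices to the station $\mathsf s(u,j)$. The starting vertex $v_s$ has an arc to every $\mathsf s(1,i)$. There is also a vertex $\bot$ with a loop. Player~1 owns $\bot$ and the vertices $\mathsf a(\cdot)$ and $\mathsf c(\cdot)$. Player~0 owns all other vertices, and each of them has an additional arc to $\bot$.

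Counting layer by layer, and using $P\ge B\ge9t$ and~\eqref{eq:par}, we get
\begin{align*}
|V|&\le4t^3BP+4t^2B^3\ell\le B^4P+B^5\ell\le n,\\
|E|&\le9t^3BP^2+8t^2B^3\ell\le B^4P^2+B^5\ell\le m.
\end{align*}

Fix $\omega_0\in\Omega$ with $|\omega_0|\le D$. For each $N\in[-10D,10D]$, fix one representation $N=\omega_1+\dots+\omega_\kappa$ with $1\le\kappa\le\ell$ and $\omega_1,\dots,\omega_\kappa\in\Omega$. To \emph{program} a track with $N$ means to give these weights, in order, to the arcs of the path $\tau_1\to\dots\to\tau_\kappa\to\mathsf s(u,j)$, and to make the other arcs of the track absent.

In all instances below, the loop at $\bot$ has weight $\min\Omega$, which is negative by completeness. The arcs leaving $v_s$, the other arcs into $\bot$, and the routing arcs of Player~1 are present with weight $\omega_0$. A routing arc of Player~0 has weight $\omega_0$ whenever it is present.

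\smallskip
\emph{The instance $w_x$, for $x\in X$.} We read $i,p,p',\iota,j$ as rows of $\lev_v$, $\inn_v$, $\out_{v,k}$, $\lnk_{v,u}$, $\lev_u$, respectively. A vertex or track is \emph{selected} if all the rows in its name are those chosen by $x$. A routing arc of Player~0 is present if and only if both its ends are selected. A selected track $(v,i,u,\iota,j)$ is programmed with
\[ 2(f_{\lev_u}-f_{\lev_v})+1-6\omega_0. \]
All arcs of the other tracks are absent.

\smallskip
\emph{The instance $w_y$, for $y\in Y$.} All routing arcs are present, with two exceptions:
\begin{itemize}
\item $\mathsf a'(v,i,p,k)\to\mathsf c(v,i,k,p')$ is absent if $y_{\inn_v}(p)=k$ and $y_{\out_{v,k}}(p')=0$;
\item $\mathsf c'(v,i,k,p',u)\to\mathsf d(v,i,u,\iota)$ is absent if $y_{\out_{v,k}}(p')=u$ and $y_{\lnk_{v,u}}(\iota)=0$.
\end{itemize}
If $y_{\lnk_{v,u}}(\iota)=1$, the track $(v,i,u,\iota,j)$ is programmed with
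\[ 2\big(y_{\lev_u}(j)-y_{\lev_v}(i)\big)-1-6\omega_0. \]
Otherwise all its arcs are present with weight $\max\Omega$. All the programmed numbers lie in $[-10D,10D]$.

\subsection{Correctness of the Construction}

\begin{Lem}\label{lem:winner}
For all $x\in X$ and $y\in Y$ we have $\val^{w_x}(v_s)>0>\val^{w_y}(v_s)$.
\end{Lem}
\begin{proof}
In $w_x$, Player~0 goes to the selected station of site $1$ and never moves to $\bot$. Each selected vertex of hers before a track has exactly one selected successor. All successors of a selected vertex of Player~1 are selected. So the play passes from one selected station to another in at most $\ell+6$ steps. A passage from site $v$ to site $u$ has weight $2(f_{\lev_u}-f_{\lev_v})+1$. The masks telescope, and the payoff is at least $1/(\ell+6)$.

In $w_y$, Player~1 chooses $k=y_{\inn_v}(p)$ at $\mathsf a(v,i,p)$. Unless Player~0 moves to $\bot$, the play then reaches some $\mathsf c(v,i,k,p')$ with $u=y_{\out_{v,k}}(p')\ne0$, and Player~1 chooses this $u$. After that, Player~0 can enter only programmed tracks. A passage from $\mathsf s(v,i)$ to $\mathsf s(u,j)$ thus has weight $2(y_{\lev_u}(j)-y_{\lev_v}(i))-1$. Either the play ends in the negative loop, or its payoff is at most $-1/(\ell+6)$.
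\end{proof}

\begin{Lem}\label{lem:local}
For every arc $e$ there is a set $I_e$ of at most three variables with the following property. If $w_x(e)>w_y(e)$, then $G(x,y)$ violates a constraint whose variables lie in $I_e$.
\end{Lem}
\begin{proof}
Suppose $w_x(e)>w_y(e)$. Then $e$ is present in $w_x$, and it is a routing arc of Player~0 or a track arc. So the rows in its name are those chosen by $x$.

If $e$ is a routing arc, it is absent in $w_y$. The first exception means that $G(x,y)$ violates (C1) on $\{\inn_v,\out_{v,k}\}$. The second means that it violates (C2) on $\{\out_{v,k},\lnk_{v,u}\}$.

If $e$ belongs to a track, then $w_y(e)<\max\Omega$, so this track is programmed in $w_y$ and $G_{\lnk_{v,u}}(x,y)=1$. The two programmed numbers must differ, since equal numbers give equal weights. They are equal exactly when $G_{\lev_u}(x,y)=G_{\lev_v}(x,y)+1$. So (C3) is violated on $\{\lnk_{v,u},\lev_v,\lev_u\}$.
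\end{proof}

\subsection{Safe Assignments}

Let $h\in[D]$. An assignment $z$ of legal values to all variables is \emph{$h$-regular} if its levels are at most $h$ and it satisfies (C2) and (C3). A site $v$ \emph{stops} in $z$ if $z(\out_{v,k})=0$ for $k=z(\inn_v)$. The pair of wide variables $\{\inn_v,\out_{v,k}\}$ is then the \emph{evidence} of $v$.

\begin{Def}
An assignment $\rho$ to a set $I\subseteq\Var$ is \emph{$h$-safe} if $\rho=z_I$ for some $h$-regular $z$ such that $I$ does not contain the evidence of any site that stops in $z$.
\end{Def}

A safe assignment violates no constraint whose variables lie in $I$. If it is $h$-safe, it is $h'$-safe for $h\le h'\le D$. The empty assignment is $1$-safe: set all levels to $1$ and all variables $\out_{v,k}$ and $\lnk_{v,u}$ to $0$.

The assignment $\rho$ \emph{mentions} the site $v$ if $I$ contains $\lev_v$, $\inn_v$, some $\out_{v,k}$, some $\lnk_{v,u}$ or some $\lnk_{u,v}$, or if $\rho$ gives the value $v$ to some $\out_{u,k}$. At most $2|I|$ sites are mentioned. The next lemma moves all stopping sites out of sight, at the price of one level.

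\begin{Lem}\label{lem:extend}
Let $\rho$ be an $h$-safe assignment to $I$, where $h<D$ and $|I|\le2\lambda$. Let $Q$ be any set of $4\lambda+1$ sites not mentioned by $\rho$. Then $\rho$ extends to an $(h+1)$-regular assignment $z$ in which only sites of $Q$ stop.
\end{Lem}
\begin{proof}
Let $z^0$ witness the safety of $\rho$, and let $T$ be the set of mentioned sites. Fix $v_0\in Q$. Give each $v\in T$ its own partner $\hat v\in Q\setminus\{v_0\}$, and put $\hat v=v_0$ for $v\notin T\cup Q$. Define $z$ as follows.
\begin{itemize}
\item Each $v\in T$ keeps its level from $z^0$, and $\hat v$ is one level higher. The site $v_0$ has level $2$. All remaining sites have level $1$.
\item We set $\lnk_{v,u}=1$ if $v,u\in T$ and $z^0(\lnk_{v,u})=1$, or if $v\notin Q$ and $u=\hat v$. The other links are $0$.
\item The wide variables in $I$ keep their values. A variable $\out_{v,k}\notin I$ is set to $\hat v$ if $v\notin Q$, and to $0$ if $v\in Q$. A variable $\inn_v\notin I$ is set to some $k$ with $\out_{v,k}\notin I$, which exists because $|I|<t$.
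\end{itemize}
Then $z$ extends $\rho$, has levels at most $h+1$, and satisfies (C3). For $\out_{v,k}\notin I$, (C2) holds by construction. For $\out_{v,k}\in I$ with value $u\ne0$, both $v$ and $u$ are in $T$, so (C2) is inherited from $z^0$.

Finally, let $v\notin Q$ and $k=z(\inn_v)$. If $\out_{v,k}\notin I$, its value is $\hat v\ne0$. If $\out_{v,k}\in I$, then $\inn_v\in I$ too, and the value is nonzero by safety. So $v$ does not stop.
\end{proof}

\section{A Lower Bound on the Number of Rounds}\label{sec:proof}

We now prove Item~1 of Theorem~\ref{thm:core}. The plan is to show that, outside exceptional sets, a register can distinguish $w_x$ from $w_y$ only if a few variables of $G(x,y)$ are unsafe. Each round lowers the relevant level by two.

Put $\Lambda=2^{4t^2\lambda}$ and $\epsilon=2^{-\theta}=\Lambda^{-7}$. Since $|X_\alpha|,|\Sigma_\alpha|\le2Dm\le2^\lambda$, the numbers $|X|$, $|\Sigma_\Var|$ and $2SD$ are all at most $\Lambda$.

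\subsection{Spread Measures}

Let $\mu$ be a non-negative measure on $X$, with total mass $\|\mu\|$, and let $U\subseteq\Var$. We say that $\mu$ is \emph{$\gamma$-spread on $U$} if
\[ \mu\{x\mid x_J=\xi\}\le\prod_{\alpha\in J}\frac1{\gamma|\Sigma_\alpha|}\qquad\text{for all }J\subseteq U\text{ and }\xi\in X_J. \]
The case $J=\emptyset$ says that $\|\mu\|\le1$. A probability measure is \emph{flat on $U$} if $\mu\{x\mid x_J=\xi\}\le2^{|J|}/|X_J|$ for all such $J$ and $\xi$. By~\eqref{eq:ratio}, a measure that is flat on $U$ is $2R$-spread on $U$.

\begin{Lem}\label{lem:conc}
Let $\mu$ be $R$-spread on $U$, let $z$ assign legal values to $U$, and put
\[ Z(y)=|\Sigma_U|\cdot\mu\{x\mid G_U(x,y)=z\}. \]
Then $\big|Z(y)-\|\mu\|\big|<1/2$ for all $y\in Y$ outside a set of density at most $\epsilon$.
\end{Lem}
\begin{proof}
Let $y$ be uniform in $Y$, and put $\chi_x=|\Sigma_U|\cdot\mathbf 1[G_U(x,y)=z]$. This event prescribes one entry in each table of $U$, so $\Ex\chi_x=1$. The number $\theta$ is even, and
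\[ \Ex\big(Z-\|\mu\|\big)^\theta=\int\Ex\prod_{j=1}^\theta(\chi_{x^j}-1)\,d\mu(x^1)\cdots d\mu(x^\theta). \]
Call two indices \emph{adjacent} if the corresponding $x^j$ choose the same row for some variable in $U$. If some index is isolated, its factor is independent of the others, and the integrand vanishes.

In general, let $d_\alpha$ be the number of distinct elements among $x^1_\alpha,\dots,x^\theta_\alpha$, and put $\Pi=\prod_{\alpha\in U}|\Sigma_\alpha|^{\theta-d_\alpha}$. We claim that $\Ex\prod_{j\in T}\chi_{x^j}\le\Pi$ for every $T\subseteq[\theta]$. If one row occurs in $T$ with two different masks, the product is zero. Otherwise distinct elements use distinct rows. The expectation is then the expression $\Pi$ formed for the indices in $T$ alone, and adding indices cannot decrease that expression. So the integrand has absolute value at most $2^\theta\Pi$.

A graph on $[\theta]$ without isolated vertices has a dominating set of size $\theta/2$: take the smaller colour class of a spanning forest, and pad it. There are at most $2^\theta$ choices for this set, and $\Pi$ is symmetric. Hence the moment is at most $4^\theta$ times the integral of $\Pi$ over the tuples in which every $j>\theta/2$ is adjacent to an earlier index.

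Write $\Pi=\prod_j\pi_j$, where $\pi_j$ is the product of $|\Sigma_\alpha|$ over the $\alpha\in U$ for which $x^j_\alpha$ has occurred earlier. Put $\eta=|U|\theta/R\le2^{-10}$. For fixed $x^1,\dots,x^{j-1}$, spreadness gives
\[ \int\pi_j\,d\mu(x^j)\le\sum_{J\subseteq U}|\Sigma_J|\cdot\frac{\theta^{|J|}}{R^{|J|}|\Sigma_J|}=(1+\theta/R)^{|U|}\le e^\eta. \]
A given row of $\alpha$ has measure at most $|M_\alpha|/(R|\Sigma_\alpha|)\le1/R$. So the set of $x^j$ that are adjacent to an earlier index has measure at most $\eta$. If we integrate only over this set, the term $J=\emptyset$ drops from $1$ to $\eta$, and the bound becomes $\eta+e^\eta-1\le3\eta$. Integrating from $j=\theta$ down to $j=1$, we obtain
\[ \Ex\big(Z-\|\mu\|\big)^\theta\le4^\theta(3\eta e^\eta)^{\theta/2}\le(64\eta)^{\theta/2}\le4^{-\theta}. \]
Markov's inequality completes the proof.
\end{proof}

\begin{Lem}\label{lem:rows}
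Let $X'\subseteq X$ and $g:X\to\Rbar$. Call $x\in X'$ \emph{covered} if there are a set $I$ of at most $\lambda$ variables and a probability measure, flat on $\Var\setminus I$, that is supported on
\[ \{x'\in X'\mid x'_I=x_I,\ g(x')\le g(x)\}. \]
Then the uncovered elements of $X'$ have density less than $2^{-\lambda}$ in $X$.
\end{Lem}
\begin{proof}
Suppose that the set $A$ of uncovered elements has density at least $2^{-\lambda}$. Write $A_\xi=\{x\in A\mid x_I=\xi\}$, and choose $I$ and $\xi\in X_I$ to maximize $2^{-|I|}|A_\xi|\,|X_I|/|X|$. This quantity is at most $2^{-|I|}$, and for $I=\emptyset$ it is at least $2^{-\lambda}$. So $|I|\le\lambda$. By maximality, the uniform measure on $A_\xi$ is flat on $\Var\setminus I$. An element of $A_\xi$ that maximizes $g$ is therefore covered, a contradiction.
\end{proof}

\subsection{Safe Rectangles}

\begin{Def}
An \emph{$h$-rectangle} consists of a set $K$ of at most $2\lambda$ variables, a probability measure $\mu$ on $X$ that is $2R$-spread on $\Var\setminus K$, and a set $Y^*\subseteq Y$ of density more than $\epsilon$, such that $G_K(x,y)$ is one and the same $h$-safe assignment for all $(x,y)\in\supp\mu\times Y^*$.
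\end{Def}

The first of the next two lemmas says that a safe rectangle contains a pair that looks safe on any few variables chosen by $x$.

\begin{Lem}\label{lem:escape}
Let $(K,\mu,Y^*)$ be an $h$-rectangle with $h<D$. For each $x\in\supp\mu$, let $I(x)$ be any set of at most $\lambda$ variables. Then $G_{I(x)}(x,y)$ is $(h+1)$-safe for some $(x,y)\in\supp\mu\times Y^*$.
\end{Lem}
\begin{proof}
Let $\rho$ be the assignment to $K$. Since $t\ge4\lambda+2\lambda(4\lambda+1)$, there are $2\lambda$ disjoint sets of $4\lambda+1$ sites not mentioned by $\rho$. Say that $x$ \emph{hits} such a set $Q$ if $\inn_v\in I(x)$ for some $v\in Q$. Each $x$ hits at most $\lambda$ of the sets. So for one of them, say $Q$, the elements $x$ that do not hit it have measure at least $1/2$. Conditioning on this event gives a probability measure $\mu'$ that is $R$-spread on $\Var\setminus K$.

Let $z$ be the extension of $\rho$ that Lemma~\ref{lem:extend} gives for $Q$. Apply Lemma~\ref{lem:conc} to $\mu'$ and $z_{\Var\setminus K}$. Some $y\in Y^*$ has $Z(y)>0$, so $G(x,y)=z$ for some $x\in\supp\mu'$. Only sites of $Q$ stop in $z$, and $I(x)$ contains the evidence of none of them.
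\end{proof}

The second lemma handles large fan-in. Choosing one of $s$ registers can reveal one wide variable, but not two.

\begin{Lem}\label{lem:narrow}
Let $|I|\le\lambda$ and $h<D$. Let $\mu$ be a probability measure that is flat on $\Var\setminus I$ and whose support is constant on $I$. Let $Y'\subseteq Y$ have density at least $\Lambda^{-3}$. Suppose that $G_I(x,y)$ equals one $h$-safe assignment $\rho$ on all of $\supp\mu\times Y'$.

Let $F(r,x),F(r,y)\in\Rbar$ be given for each of at most $S$ registers $r$. Suppose that each $y\in Y'$ has a set of at most $s$ registers such that every $x\in\supp\mu$ satisfies $F(r,x)<F(r,y)$ for some $r$ in that set.

Then there are a register $r$ and an $(h+1)$-rectangle $(K,\mu',Y^*)$ such that $\supp\mu'\subseteq\supp\mu$, $Y^*\subseteq Y'$, and $F(r,x)<F(r,y)$ on all of $\supp\mu'\times Y^*$.
\end{Lem}
\begin{proof}
Let $U=\Var\setminus I$. By Lemma~\ref{lem:extend}, extend $\rho$ to an $(h+1)$-regular $z$ whose stopping sites are not mentioned by $\rho$. Their evidences are thus disjoint from $I$. For $A\subseteq\supp\mu$ put
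\[ Z_A(y)=|\Sigma_U|\cdot\mu\{x\in A\mid G_U(x,y)=z_U\}. \]
For $x\in\supp\mu$ and $y\in Y'$, the condition $G_U(x,y)=z_U$ is equivalent to $G(x,y)=z$.

\emph{Step 1: choosing the register.} By Lemma~\ref{lem:conc}, $Z_{\supp\mu}(y)\ge1/2$ outside a set of density $\epsilon$. For each remaining $y\in Y'$, there is therefore a register $r$ for which the set
\[ A=\{x\in\supp\mu\mid F(r,x)<F(r,y)\} \]
satisfies $Z_A(y)\ge1/(2s)$. For fixed $r$, these sets form a chain, so there are at most $S|X|\le\Lambda^2$ possible pairs $(r,A)$. One pair serves all $y$ in a set $Y''\subseteq Y'$ of density at least
\[ (\Lambda^{-3}-\epsilon)/\Lambda^2>(|X|+1)\epsilon. \]

\emph{Step 2: keeping the popular elements.} For $x\in A$, let $Y_x=\{y\in Y''\mid G(x,y)=z\}$. Let $A^*$ consist of the $x\in A$ for which $Y_x$ has density more than $\epsilon$. Remove from $Y''$ all the sets $Y_x$ with $x\in A\setminus A^*$. What is left has density more than $\epsilon$, and each of its elements satisfies $Z_{A^*}(y)=Z_A(y)\ge1/(2s)$. In particular $A^*\ne\emptyset$.

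\emph{Step 3: fixing a few variables.} Choose $J\subseteq U$ and $\xi\in X_J$ to maximize
\[ \Phi=\mu\{x\in A^*\mid x_J=\xi\}\cdot\prod_{\alpha\in J}2R|\Sigma_\alpha|. \]
The restriction of $\mu$ to $A^*$, divided by $\Phi$, is $2R$-spread on $U$. By Lemma~\ref{lem:conc}, one of the elements $y$ left in Step~2 satisfies $Z_{A^*}(y)\le3\Phi/2$. Hence $\Phi\ge1/(3s)$. On the other hand, flatness and~\eqref{eq:ratio} give
\[ \frac1{3s}\le\Phi\le\prod_{\alpha\in J}\frac{4R|\Sigma_\alpha|}{|X_\alpha|}\le\prod_{\alpha\in J}\frac B{2B_\alpha}. \]
Every factor is at most $1/2$, so $|J|\le\log(3s)\le\lambda$. If $J$ contained two wide variables, we would get $s\ge\frac43(P/B)^2$, which is false. So $K=I\cup J$ contains the evidence of no stopping site, and $z_K$ is $(h+1)$-safe.

Let $\mu'$ be $\mu$ conditioned on $\{x\in A^*\mid x_J=\xi\}$. By the maximality of $\Phi$, it is $2R$-spread on $\Var\setminus K$. Choose any $x^*\in\supp\mu'$ and put $Y^*=Y_{x^*}$, which has density more than $\epsilon$. Every $x\in\supp\mu'$ agrees with $x^*$ on $K$, so $G_K(x,y)=z_K$ for all $y\in Y^*$. Finally, $F(r,x)<F(r,y)$ holds for these pairs because $x\in A$ and $y\in Y''$.
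\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Consider a scheme with at most $S$ registers and fan-in at most $m/\lambda^c\le s$ that certifies the threshold $0$. Let $F_d(r,x)$ and $F_d(r,y)$ be the contents of register $r$ after $d$ rounds on $w_x$ and on $w_y$.

\begin{Prop}\label{prop:induction}
Let $d\ge0$ and $D-2d\ge1$. There are sets $X_d\subseteq X$ and $Y_d\subseteq Y$, each of density at least $1-d/D$, with the following property. For every register $r$ and every $x\in X_d$, there is a set $I_{r,d}(x)$ of at most $\lambda$ variables such that, for all $y\in Y_d$,
\[ F_d(r,x)<F_d(r,y)\quad\Longrightarrow\quad G_{I_{r,d}(x)}(x,y)\text{ is not $(D-2d)$-safe.} \]
\end{Prop}
\begin{proof}
For the input register of an arc $e$, the premise says $w_x(e)>w_y(e)$. So the set $I_e$ of Lemma~\ref{lem:local} works for every $d$. For the other registers we argue by induction.

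\emph{Base case.} Take $X_0=X$ and $Y_0=Y$. The initial contents do not depend on the instance, so the premise never holds.

\emph{Inductive step.} For each non-input register $r$, we discard some elements of $X_{d-1}$ and $Y_{d-1}$. First apply Lemma~\ref{lem:rows} to $X_{d-1}$ and $g=F_d(r,\cdot)$. Discard the uncovered elements, and let $I_{r,d}(x)$ be the set provided for each covered $x$. Next, discard $y\in Y_{d-1}$ if, for some $x\in X$, the set
\[ Y(r,x,y)=\{y'\in Y_{d-1}\mid G(x,y')=G(x,y),\ F_d(r,y')\ge F_d(r,y)\} \]
has density less than $\Lambda^{-3}$. Fix $x$ and the value of $G(x,y)$. All the elements discarded on this account lie in $Y(r,x,y_0)$, where $y_0$ is one of them with the least $F_d(r,\cdot)$. There are at most $|X|\,|\Sigma_\Var|\le\Lambda^2$ such choices. Over all registers, we thus discard density at most $S2^{-\lambda}\le1/D$ from $X_{d-1}$, and at most $S/\Lambda\le1/D$ from $Y_{d-1}$. Let $X_d$ and $Y_d$ be what remains.

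Suppose, for a contradiction, that $x\in X_d$ and $y\in Y_d$ satisfy $F_d(r,x)<F_d(r,y)$, and that $\rho=G_I(x,y)$ is $h$-safe, where $I=I_{r,d}(x)$ and $h=D-2d$. Let $\mu$ be the measure that covers $x$, and let $Y'=Y(r,x,y)$. For all $(x',y')\in\supp\mu\times Y'$ we have $G_I(x',y')=\rho$ and
\[ F_d(r,x')\le F_d(r,x)<F_d(r,y)\le F_d(r,y'). \]

Fix $y'\in Y'$. If $F_d(r,y')=F_{d-1}(r,y')$, then $F_{d-1}(r,x')<F_{d-1}(r,y')$ for all $x'\in\supp\mu$. Otherwise $F_d(r,y')$ is the value proposed by some rule, with arguments $r_1,\dots,r_k$ and $k\le s$. On $w_{x'}$ the same rule proposes at most $F_d(r,x')$, which is smaller. By monotonicity, $F_{d-1}(r_j,x')<F_{d-1}(r_j,y')$ for some $j$. In both cases, the hypothesis of Lemma~\ref{lem:narrow} holds with $F=F_{d-1}$.

That lemma gives a register $r'$ and an $(h+1)$-rectangle inside $X_{d-1}\times Y_{d-1}$ on which $F_{d-1}(r',x')<F_{d-1}(r',y')$. Since $h+1<D$, we may apply Lemma~\ref{lem:escape} with the sets $I_{r',d-1}(x')$. It gives a pair in this rectangle whose assignment to $I_{r',d-1}(x')$ is $(h+2)$-safe. As $h+2=D-2(d-1)$, this contradicts the induction hypothesis.
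\end{proof}

Now suppose that the scheme takes at most $d$ rounds, where $D-2d\ge2$. By Lemma~\ref{lem:winner}, $F_d(o,x)<\top=F_d(o,y)$ for all $x$ and $y$. Both $X_d$ and $Y_d$ have density at least $1/2$. So the uniform measure on $X_d$ is flat on $\Var$, and together with $K=\emptyset$ and $Y_d$ it forms a $1$-rectangle. Lemma~\ref{lem:escape} gives a pair in $X_d\times Y_d$ whose assignment to $I_{o,d}(x)$ is $2$-safe, and hence $(D-2d)$-safe. This contradicts Proposition~\ref{prop:induction}. Therefore $d\ge(D-1)/2$, and Theorem~\ref{thm:core} is proved.\hfill$\Box$

\section{Monotone Reductions and Monotone Circuits}\label{sec:circuits}

A \emph{monotone real circuit}~\cite{Pudlak97} has gates of fan-in at most $2$ that compute arbitrary monotone functions. Suppose that such a circuit reads the weights and decides whether $\val^w(v_s)\ge q$. Negate all wires, replacing each gate $\varphi$ by $-\varphi(-\,\cdot\,)$. Make each gate a register that starts at $-\infty$, and add one rule that raises $o$ to $\top$ when the circuit rejects. The result is a scheme that certifies $q$. Its work is at most twice the size plus one, and its number of rounds is at most the depth plus one.

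A \emph{local monotone reduction} of the threshold $q$ to EGs consists of a second frame, with $n'$ vertices and $m'$ arcs, and a map from instances $w$ of the first frame to $[-W',W']$-instances $w'$ of the second, where $W'\ge1$. Each $w'(e')$ must be a monotone function of at most two weights of $w$. Moreover, $\val^w(v_s)\ge q$ must hold exactly when $\val^{w'}(v_s')\ge0$. Clearing the denominator is such a reduction, with $n'm'W'=O(nmWb)$.

\begin{Cor}\label{cor:red}
There is an absolute constant $C'$ such that the following holds, with $L'=\log^{C'}(2nW)$. Let $n\le m\le n^2$, let $q=a/b$ be in lowest terms and in the middle half of the weight range, and let $n\ge2bL'$. There is a frame with at most $n$ vertices and $m$ arcs for which:
\begin{enumerate}
\item every monotone real circuit deciding $\val^w(v_s)\ge q$ has size at least $nmWb/L'$;
\item every local monotone reduction of $q$ to EGs has $n'm'W'\ge nmWb/L'$.
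\end{enumerate}
\end{Cor}
\begin{proof}
Take the frame of Theorem~\ref{thm:threshold}, with $S$ a large constant multiple of $n^4W$. There is nothing to prove if the circuit size, or $m'$, exceeds $n^4W$. Otherwise the circuit gives a scheme with at most $S$ registers, as above. For a reduction, use one register for each $-w'(e')$, and run the scheme of Proposition~\ref{prop:upper} on these registers. This takes $O(m+m')$ registers and work $O(n'm'W')$.
\end{proof}

Every monotone Boolean function has a monotone circuit whose depth is linear in its number of variables. The last result shows that a far greater depth can be necessary unless the size is exponential.

\begin{Cor}\label{cor:trade}
For every integer $k\ge2$ and every $\varepsilon>0$, there is $\zeta>0$ such that the following holds for all large $n$. Some Boolean function of at most $kn$ variables has a monotone Boolean circuit of size $O(n^{2k+2})$, while every monotone real circuit of depth at most $n^{k-\varepsilon}$ that computes it has size at least $2^{n^\zeta}$.
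\end{Cor}
\begin{proof}
For an integer $g\ge2$, let $M=g^{k-1}$, $D=g^k$, and
\[ \Omega=\{-M\}\cup\{M+g^j\mid0\le j\le k-2\}. \]
We claim that $\Omega$ is $((2k+41)g,D)$-complete. Clearly $M\le D$. Given $|N|\le10D$, write the residue of $N$ modulo $M$ in base $g$, with digits $n_j$, and take $n_j$ copies of $M+g^j$. Add $10g$ copies of $M+g^{k-2}$, which contribute $10(g+1)M$. The sum is now congruent to $N$ modulo $M$, and it lies between $N$ and $(kg+10g+10)M$. At most $kg+20g+10$ copies of $-M$ bring it down to $N$. This proves the claim.

Choose $0<\zeta<\min\{\varepsilon,1\}/(2kc)$. Apply Theorem~\ref{thm:core} with
\[ m=n,\qquad S=2\lceil2^{n^\zeta}\rceil,\qquad\lambda=\lceil2n^\zeta\rceil,\qquad g=\lfloor n/((2k+41)\lambda^c)\rfloor. \]
For large $n$ its hypotheses hold, $m/\lambda^c\ge2$, and $(D-1)/2>n^{k-\varepsilon}+2$.

Give each arc of the frame $k$ input bits. If $j\ge1$ of them are set, its weight is the $j$-th smallest member of $\Omega$. If none is set, the arc is absent when it leaves $V_0$, and has weight $\min\Omega$ otherwise. Consider the EG with the credit capped at $2n^k$, in which Player~0 loses if she cannot move. Our function says whether she wins from $v_s$ with full credit. Since all weights have absolute value at most $2n^{k-1}$, Proposition~\ref{prop:brim} shows that on $\Omega$-instances it equals $[\val^w(v_s)\ge0]$.

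The winning pairs of a vertex and a credit are the greatest fixed point of a monotone operator on $O(n^{k+1})$ bits. One iteration takes $O(n^{k+1})$ gates, which gives the upper bound. Conversely, take a circuit of size less than $2^{n^\zeta}$ and depth at most $n^{k-\varepsilon}$. Feed it the bits that compare each weight with the members of $\Omega$. This yields a scheme with at most $S$ registers that takes at most $n^{k-\varepsilon}+2$ rounds, contradicting Theorem~\ref{thm:core}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For lifting schemes with polynomially many registers and fan-in at most $m/\log^{O(1)}(nW)$, and for $n$ above a fixed power of $\log(2nW)$, the bounds $O(nmW)$ for EGs and $O(n^2mW)$ for the Value Problem are optimal up to polylogarithmic factors. Within this model, the factor $n$ between them is the price of the denominator. It has to be paid on almost all the arcs, whatever the order of the lifts and whatever the registers represent.

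An $O(nmW)$ algorithm for the Value Problem would therefore have to leave the model. It could use non-monotone operations, or rules that read almost the whole arena, or an exponentially large implicit set of registers such as one per strategy. Whether such an algorithm exists is not decided here. It would also be interesting to reduce the constant $C$, and to prove the dense case for instances in which no arc is absent.

\end{document}
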